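\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{enumerate}
\usepackage{hyperref}

\newcommand{\remap}{\textsc{Remap}}
\newcommand{\lstar}{\ensuremath{\mathrm{L}^*}}
\newcommand{\boldemph}[1]{\textbf{\emph{#1}}}
\DeclareMathOperator{\row}{row}

\begin{document}
\title{A Short Proof that Automata Can Be Learned from Preference and
Equivalence Queries}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Short Proof for Learning Automata from Preferences}
\institute{}
\maketitle

\begin{abstract}
Finite automata can be learned from a teacher who compares sequences instead
of labeling them. Hsiung, Biswas and Chaudhuri showed that their algorithm
\remap{} identifies a minimal $n$-state Moore machine with output alphabet
$\Sigma^O$ using at most $n+|\Sigma^O|-1$ equivalence queries and
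$\mathcal{O}(mn^2\ln(mn^2))$ preference queries, where $m$ bounds the length
of counterexamples. We give a short, self-contained proof for the same
algorithm. It rests on one observation: if a counterexample creates no new
state, then its true and predicted outputs are two values that the teacher has
never revealed before. The proof needs neither a theorem on smallest
consistent hypotheses nor a case analysis of counterexamples. It also shows
that $2n$ equivalence queries suffice for every output alphabet, and it yields
the PAC guarantee for sampling-based equivalence queries.
\end{abstract}

\section{Introduction}

Active automata learning is a standard way to obtain models of black-box
software and protocols~\cite{Vaandrager}. In its classical form, solved by
Angluin's algorithm \lstar{}~\cite{Angluin87}, the learner may ask for the
output on any sequence and may submit hypotheses for checking.

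Hsiung, Biswas and Chaudhuri~\cite{HBC} replace the first kind of question by
a \emph{preference query}, which only says how the outputs on two sequences
compare. Their algorithm \remap{} keeps a table of variables and lets a
constraint solver guess their values. Their main result is that \remap{}
returns the minimal Moore machine after polynomially many queries
\cite[Theorem~3]{HBC}.

The obstacle to analyzing \remap{} like \lstar{} is that a counterexample need
not create a state: it may only expose a bad guess by the solver. The proof
in~\cite{HBC} first shows, through five propositions, that the hypotheses are
the smallest machines satisfying the recorded constraints. It then separates
four kinds of counterexample, tracking the numbers of known and unknown
variables in each.

Both steps can be avoided. In the analysis, we name each variable by its true
value. The solver's guess then becomes an injection $\Lambda$ that fixes every
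value revealed so far. If a counterexample with true output $y$ creates no
state, a known argument for \lstar{}~\cite{HSS,US,HKRSS} adapts to show that
the hypothesis predicted $\Lambda(y)$. Hence $y\neq\Lambda(y)$, and neither
value has been revealed. This can happen at most $|\Sigma^O|-1$ times.

The paper provides (a) a proof of termination, correctness, minimality and
query complexity along these lines, (b) a bound of $2n$ equivalence queries
from the same count, and (c) the PAC guarantees of~\cite{HBC} as a
consequence. The problem and the algorithm are those of~\cite{HBC}. No result
about \remap{} or \lstar{} is assumed.

\section{Background}

We fix notation for automata and recall one fact about sorting.

\boldemph{Finite Automata} \ Let $\Sigma^I$ and $\Sigma^O$ be finite input and
output alphabets, and let $\varepsilon$ be the empty sequence. A \emph{Moore
machine} $\langle Q,q_0,\Sigma^I,\Sigma^O,\delta,L\rangle$ has a finite state
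set $Q$, an initial state $q_0$, transitions $\delta:Q\times\Sigma^I\to Q$ and
labels $L:Q\to\Sigma^O$. With $\delta$ extended to sequences, it computes the
function $s\mapsto L(\delta(q_0,s))$. We write $h(s)$ for the output of a
machine $h$ on $s$. A machine is \emph{minimal} if no machine with fewer
states computes the same function. The minimal machine for a function is
unique up to isomorphism~\cite{Moore}.

\boldemph{Sorting with Ties} \ Randomized quicksort compares a uniformly
chosen pivot with all other items, sets aside the class of items tied with it,
and recurses on the smaller items and on the larger items. On $p\geq1$ items
it makes at most $2p\ln p$ comparisons in expectation. The textbook
proof~\cite{MR} allows ties, as the Appendix recalls.

\section{Problem Statement}

The target is a function $f:(\Sigma^I)^*\to\Sigma^O$ whose minimal Moore
machine has $n$ states. In particular, $f$ takes at most $n$ values. The
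learner knows both alphabets and a total order on $\Sigma^O$.

\begin{definition}[Queries]
A \emph{preference query} on sequences $s,t$ returns which of $f(s)<f(t)$,
$f(s)=f(t)$ and $f(s)>f(t)$ holds. An \emph{equivalence query} on a machine
$h$ either accepts $h$, or returns a \emph{counterexample} $c$ with
$h(c)\neq f(c)$ and \emph{reveals} the value $f(c)$. The teacher is
\emph{exact} if it accepts only machines that compute $f$.
\end{definition}

Revealing $f(c)$ is the strong feedback assumed by all the guarantees
in~\cite{HBC}. We assume that the teacher is exact only where we say so.

\section{The \remap{} Algorithm}

This section recalls \remap{} and translates its symbolic data into the
notation of our proof.

\subsection{Symbolic Observation Tables}

The learner keeps finite sets $S$ and $E$ of sequences, both containing
$\varepsilon$. Its table has one variable for each sequence in
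\[
W=(S\cup S\cdot\Sigma^I)\cdot E,
\]
together with a set $\mathcal{C}$ of constraints on these variables. A
\emph{symbolic fill} creates variables for the new sequences of $W$, asks
preference queries that determine the order of all of $W$, and records the
answers in $\mathcal{C}$. Each counterexample $c$ contributes one more
constraint, which sets the variable of $c$ to $f(c)$.

\subsection{Unification and Constraints}\label{sec:names}

Every fill ends with \emph{unification}, which replaces variables known to be
equal by a common representative. Two sequences of $W$ then share a
representative exactly when $f$ agrees on them. We may therefore \emph{name
the representative of $w$ by the value $f(w)$}. The learner does not see these
names, but it can tell when two of them are equal. In this notation, the row
of $s\in S\cup S\cdot\Sigma^I$ is the function
\[
\row(s):E\to\Sigma^O,\qquad \row(s)(e)=f(se).
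\]
Let $K$ be the set of values revealed so far. An assignment to the
representatives is a map $\Lambda:f(W)\to\Sigma^O$, and it is a solution of
$\mathcal{C}$ exactly when
\begin{equation}\label{eq:solution}
\Lambda\text{ is strictly increasing}\qquad\text{and}\qquad
\Lambda(y)=y\ \text{ for all }y\in K.
\end{equation}
The map $y\mapsto y$ qualifies, so a solution always exists.

\subsection{Making a Hypothesis}

Let $\hat Q=\{\row(s):s\in S\}$. The table is \emph{closed} if
$\row(s\sigma)\in\hat Q$ for all $s\in S$ and $\sigma\in\Sigma^I$. It is
\emph{consistent} if $\row(s)=\row(t)$ implies $\row(s\sigma)=\row(t\sigma)$
for all $s,t\in S$ and $\sigma\in\Sigma^I$. A closed and consistent table,
together with a solution $\Lambda$, defines a \emph{hypothesis} with state set
$\hat Q$ by
\begin{equation}\label{eq:hypothesis}
\hat q_0=\row(\varepsilon),\qquad
\hat\delta(\row(s),\sigma)=\row(s\sigma)\ \ (s\in S),\qquad
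\hat L(q)=\Lambda(q(\varepsilon)).
\end{equation}

\subsection{\remap{}}

Algorithm~\ref{alg:remap} gives the main loop. It uses two kinds of
\emph{repair}.\footnote{The detailed pseudocode of~\cite{HBC} may make one
repair of each kind before filling. Counting such a pair as a single repair
leaves all our arguments unchanged.}

\begin{algorithm}[t]
\caption{\remap{} (Hsiung, Biswas and Chaudhuri)}
\label{alg:remap}
\begin{algorithmic}[1]
\STATE Set $S=E=\{\varepsilon\}$ and $\mathcal{C}=\emptyset$, and fill.
\LOOP
\STATE While the table is not closed or not consistent, make a repair and
fill.
\STATE Choose any solution $\Lambda$ of $\mathcal{C}$, and build $h$
by~\eqref{eq:hypothesis}.
\STATE Ask an equivalence query on $h$. If it is accepted, return $h$.
\STATE Add the counterexample $c$ and its prefixes to $S$, fill, and record
$f(c)$ in $\mathcal{C}$.
\ENDLOOP
\end{algorithmic}
\end{algorithm}

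\boldemph{Ensuring Consistency} \ If $s,t\in S$ have equal rows, but
$\row(s\sigma)$ and $\row(t\sigma)$ differ at $e\in E$, add $\sigma e$ to $E$.

\boldemph{Ensuring Closedness} \ If $s\in S$ and $\row(s\sigma)\notin\hat Q$,
add $s\sigma$ to $S$.

\boldemph{Symbolic Fill} \ A fill sorts the new sequences by randomized
quicksort, and linearly merges the result with the sorted list from earlier
fills. The treatment of ties in these subroutines is not spelled out
in~\cite{HBC}. We take tied sequences to be grouped, as unification groups
them, so that a sorted list has one entry per class. A merge step compares the
two leading classes by one query and outputs the smaller, or their union if
they are tied. Only the count of preference queries depends on this reading.

\section{Theoretical Guarantees of \remap{}}

We prove two lemmas, deduce the main theorem, and then treat sampling-based
equivalence queries. The results hold for every choice of repairs, solutions
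and counterexamples.

\begin{lemma}\label{lem:rows}
The number $|\hat Q|$ lies between $1$ and $n$, never decreases, and increases
at every repair.
\end{lemma}
\begin{proof}
The row of $s$ depends only on the state that the target machine reaches on
$s$, so $|\hat Q|\leq n$. Distinct rows stay distinct when $S$ or $E$ grows. A
consistency repair separates two equal rows, and a closedness repair adds a
new row.\qed
\end{proof}

Thus a run has at most $n-1$ repairs, and every rejected hypothesis is
followed by another hypothesis.

\begin{lemma}[Progress]\label{lem:progress}
Suppose that a hypothesis $h$, built from $\Lambda$, is rejected with
counterexample $c$, and that the next hypothesis $h'$ has no more states than
$h$. Then $h(c)=\Lambda(f(c))$, and neither of the two distinct values $f(c)$
and $h(c)$ was revealed before this query.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:rows}, no repair takes place between $h$ and $h'$. So $E$ is
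unchanged, and the new members of $S$ bring no new row.
By~\eqref{eq:hypothesis}, $h$ and $h'$ have the same states, initial state and
transitions. Every prefix of $c$ now lies in $S$, so the transition rule
in~\eqref{eq:hypothesis}, applied letter by letter, shows that $h'$ reaches
$\row(c)$ on input $c$. Hence so does $h$, and
\[
h(c)=\Lambda\bigl(\row(c)(\varepsilon)\bigr)=\Lambda(f(c)).
\]
By~\eqref{eq:solution}, $\Lambda$ is injective and fixes all values revealed
earlier. It moves $f(c)$, so $f(c)$ is not among them. Nor is $h(c)$, for then
$\Lambda$ would send both $f(c)$ and $h(c)$ to $h(c)$.\qed
\end{proof}

\begin{theorem}[Correctness and Query Complexity]\label{thm:main}
Let the minimal machine for $f$ have $n$ states.
\begin{enumerate}[(a)]
\item \remap{} halts after at most
$n+\min\{n,|\Sigma^O|-1\}\leq n+|\Sigma^O|-1$ equivalence queries, including
the accepted one.
\item Its output has at most $n$ states. If the teacher is exact, the output
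is the minimal machine for $f$, up to isomorphism.
\item If all counterexamples have length at most $m$, where $m\geq1$, the
expected number of preference queries is $\mathcal{O}(mn^2\ln(mn^2))$. The
implied constant depends only on $|\Sigma^I|$.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) By Lemma~\ref{lem:rows}, at most $n-1$ counterexamples are followed by a
larger hypothesis. By Lemma~\ref{lem:progress}, each of the others reveals a
new value of $f$ and still leaves an element of $\Sigma^O$ unrevealed. So
there are at most $\min\{n,|\Sigma^O|-1\}$ others. The accepted query adds
one.

(b) The output has at most $n$ states by Lemma~\ref{lem:rows}. If an exact
teacher accepts it, then it computes $f$, and so it is minimal.

(c) There are fewer than $n$ repairs and fewer than $2n$ counterexamples.
Hence there are at most $3n$ fills, $|E|\leq n$, and $|S|\leq n+2nm\leq 3mn$.
This gives
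\[
|W|\leq N:=3(1+|\Sigma^I|)\,mn^2 .
\]
Each sequence of $W$ enters quicksort in only one fill, so sorting costs at
most $2N\ln N$ queries in expectation. Each query in a merge outputs one of at
most $n$ classes, so all merges together cost at most $3n^2\leq N$
queries.\qed
\end{proof}

Theorem~\ref{thm:main} contains Theorem~3 of~\cite{HBC}, together with the
termination, correctness and minimality guarantees stated there. Since part
(a) does not need an exact teacher, Angluin's sampling
argument~\cite{Angluin87,Angluin88} applies directly and gives Theorems~4
and~5 of~\cite{HBC}.

\begin{definition}[Sampling-Based Equivalence Queries]
Fix a distribution $\mathcal{D}$ on $(\Sigma^I)^*$. The \emph{error} of $h$ is
$\Pr_{s\sim\mathcal{D}}[h(s)\neq f(s)]$. A \emph{sampling teacher} answers the
$j$th equivalence query by drawing $\ell_j$ fresh independent sequences from
$\mathcal{D}$. It returns a misclassified sample as a counterexample if there
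is one, and accepts otherwise.
\end{definition}

\begin{theorem}[PAC Identification]\label{thm:pac}
Let $0<\eta\leq1$ and $0<d<1$, and let a sampling teacher use
$\ell_j\geq\lceil\frac1\eta(\ln\frac1d+j\ln2)\rceil$. Then \remap{} always
halts, and with probability at least $1-d$ its output has error at most
$\eta$. With the smallest allowed $\ell_j$, the teacher draws at most
\[
J+\frac1\eta\Bigl(J\ln\frac1d+J^2\Bigr)
\]
samples in total, where $J=n+\min\{n,|\Sigma^O|-1\}$.
\end{theorem}
\begin{proof}
By Theorem~\ref{thm:main}(a), the run ends within $J$ equivalence queries.
Given the history, a $j$th hypothesis with error above $\eta$ is accepted with
probability at most $(1-\eta)^{\ell_j}\leq e^{-\eta\ell_j}\leq d\,2^{-j}$.
These bounds sum to at most $d$. With the smallest allowed $\ell_j$, the
number of samples is at most $J\ell_J$, which is within the stated bound.\qed
\end{proof}

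\section{Related Work}

The closest work is the original analysis of \remap{} and the literature on
termination of \lstar{}. We take these in turn.

\boldemph{Learning Automata from Preferences} \ The proof in~\cite{HBC} is the
only earlier proof of the \remap{} guarantees that we know. The idea of
measuring progress by states and known output values comes from there.
Lemma~\ref{lem:progress} replaces the argument that this progress occurs.

Our count also makes two details explicit. First, the distance
$n+|\Sigma^O|-1$ from $(1,0)$ to $(n,|\Sigma^O|)$, used in~\cite{HBC}, directly
bounds only the rejected hypotheses. The second unrevealed value in
Lemma~\ref{lem:progress} makes room for the accepted one. Second, we count the
queries spent on merging, which is why we specify how ties are treated. For a
merge that queried tied sequences one by one, our count would have an extra
term $3nN=\mathcal{O}(mn^3)$.

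In other query models, Shah et al.~\cite{Shah} combine preferences with
membership queries, and Hsiung, Chaudhuri and Biswas~\cite{Quintic} extend
symbolic tables to quantitative automata. In the latter setting, comparisons
need not decide whether two variables are equal, so the naming of
Section~\ref{sec:names} does not carry over.

\boldemph{Termination of \lstar{}} \ Observation tables, repairs,
Lemma~\ref{lem:rows} and the method of bounding the table size are due to
Angluin~\cite{Angluin87}. Their extension to Moore machines is well known; see
for example~\cite{Garg}. Angluin derives progress from the fact that a
hypothesis is the unique smallest automaton agreeing with its table,
and~\cite{HBC} follows that route. A more direct route shows that adding the
prefixes of a counterexample destroys closedness or consistency. It appears in
van Heerdt, Sammartino and Silva~\cite{HSS}, Urbat and
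Schr\"oder~\cite[Lemma~A.17]{US}, and van Heerdt et
al.~\cite[Theorem~4.8]{HKRSS}. That statement fails for \remap{}, already for
a constant target whose value is guessed wrongly. The first half of the proof
of Lemma~\ref{lem:progress} is an elementary form of their argument. What we
add is the reading~\eqref{eq:solution} of the constraints, which turns each
failure into a pair of unrevealed values. That termination of \lstar{} needs
only genuine counterexamples is made explicit in the Lean development of
Mascherbauer and Aichernig~\cite{Lean}.

\section{Conclusion}

Once variables are named by their true values, a \remap{} hypothesis is an
\lstar{} hypothesis whose outputs have been relabeled by an injection fixing
the revealed values. Each counterexample either creates a state or reveals one
of at least two unrevealed values. The exact and PAC guarantees follow by
counting these two events.

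\appendix
\section{Technical Appendix}

We recall the standard quicksort estimate and then recover the auxiliary
statements of~\cite{HBC}.

\subsection{Quicksort with Ties}

List the items as $x_1,\dots,x_p$ in nondecreasing order of value, and fix
$i<j$. At least $j-i+1$ items have values in the closed interval between those
of $x_i$ and $x_j$. They stay in one recursive call until one of them becomes
a pivot, and this pivot is uniform among them. The items $x_i$ and $x_j$ are
compared at most once, and only if one of the two is that pivot. So the
expected number of comparisons is at most
$\sum_{i<j}2/(j-i+1)\leq 2p\ln p$.

\subsection{Auxiliary Statements of the Original Analysis}

Nothing in this subsection is used for Theorems~\ref{thm:main}
and~\ref{thm:pac}.

A counterexample adds at most one value to $K$, which is Lemma~1
of~\cite{HBC}. If a rejected hypothesis has $n$ states, the next one cannot be
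larger, so our Lemma~\ref{lem:progress} gives $\Lambda(f(c))\neq f(c)$. Thus a
rejected hypothesis has too few states or comes from an incorrect solution,
which gives Theorem~2 of~\cite{HBC}. The same lemma shows that $f(c)$ was
unrevealed. So a hypothesis with $n$ states is accepted once all values of $f$
have been revealed, which is Corollary~1 of~\cite{HBC}.

It remains to recover Theorem~1 of~\cite{HBC}, for which we follow Angluin's
argument~\cite{Angluin87}. A machine is \emph{consistent with} $\mathcal{C}$
if its outputs on $W$ satisfy $\mathcal{C}$. By Section~\ref{sec:names}, this
means that it agrees on $W$ with $\Lambda\circ f$ for some solution $\Lambda$.

\begin{proposition}
Suppose that the table is closed and consistent, and let $h_\Lambda$ be the
hypothesis built from a solution $\Lambda$. Every $h_\Lambda$ is consistent
with $\mathcal{C}$. Every machine that is consistent with $\mathcal{C}$ and
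has at most $|\hat Q|$ states is isomorphic to some $h_\Lambda$.
\end{proposition}
\begin{proof}
The algorithm keeps $S$ prefix-closed and $E$ suffix-closed. By the first
property, $h_\Lambda$ reaches $\row(s)$ on each $s\in S\cup S\cdot\Sigma^I$.
For a state $q=\row(t)$ with $t\in S$, and for $\sigma e\in E$, we have
$\hat\delta(q,\sigma)(e)=f(t\sigma e)=q(\sigma e)$. Induction on $|e|$ gives
$\hat\delta(q,e)(\varepsilon)=q(e)$ for all $q\in\hat Q$ and $e\in E$. Hence
$h_\Lambda(se)=\Lambda(f(se))$ throughout $W$.

Now let a machine $M$ agree with $\Lambda\circ f$ on $W$, and write $[s]$ for
the state it reaches on $s\in S\cup S\cdot\Sigma^I$. Since $\Lambda$ is
injective, $[s]=[t]$ implies $\row(s)=\row(t)$. So $[s]\mapsto\row(s)$ is a
well-defined map into $\hat Q$, and the states $[s]$ with $s\in S$ already map
onto $\hat Q$. If $M$ has at most $|\hat Q|$ states, these are all its states
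and the map is a bijection. It sends $[\varepsilon]$ to $\hat q_0$, sends each
transition $[s]\to[s\sigma]$ to $\row(s)\to\row(s\sigma)$, and preserves the
label $\Lambda(f(s))$. It is therefore an isomorphism from $M$ to
$h_\Lambda$.\qed
\end{proof}

\end{document}
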